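\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bj}{\mathbf j}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\pat}{\operatorname{pat}}

\title{Minimal sample sizes for testing the equality of many copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests for the equality of $K$ copulas from independent samples of a fixed size $n$, with unknown continuous margins, as $K\to\infty$. We find the smallest usable $n$ for each of the Legendre copula coefficients on which the smooth test of Ngounou Bakam and Pommeret is built. A coefficient of total order $d$ is determined by the law of the ranks if and only if $n\ge d+1$. Its variation across populations can be detected consistently if and only if $n\ge 2d+2$. For Spearman's rho, six observations per population suffice and five do not. More generally, the hypothesis of at most $r$ distinct copulas can be tested through this coefficient if and only if $n\ge 2r(d+1)$, and the minimax separation rate is then $K^{-1/(4r)}$. For Spearman's footrule or Gini's gamma, no fixed sample size is enough. The lower bounds hold for all tests, and already for copula densities uniformly close to $1$. They come from an exact comparison between the ranks of one sample and $\lfloor n/(d+1)\rfloor$ tosses of a coin.
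\end{abstract}

\tableofcontents

\section{Introduction and motivations}

Populations such as insurance portfolios or medical cohorts may share a dependence structure while their margins differ. Deciding whether they do is the problem of testing the equality of copulas.

For two populations, tests were proposed in \cite{RS,Seo,LB,BG}. For more than two we refer to \cite{Quessy} and to Ngounou Bakam and Pommeret \cite{NP}. The latter authors describe each copula by its Legendre moments $\rho_{\bj}$, called copula coefficients, and compare these by increasing order $\|\bj\|_1$. The coefficients characterize the copula, which makes their smooth test consistent against fixed alternatives. In all these works the number $K$ of populations is fixed and the sample sizes tend to infinity.

It is natural to ask whether many small samples can replace a few large ones. Larger values of $K$ and a clustering procedure are mentioned as perspectives in \cite{NP}, and the case of many populations is raised in \cite{LB}. When distributions rather than copulas are compared, the answer is positive \cite{ZH}. In that setting $2r$ observations per population reveal whether there are at most $r$ distinct distributions, whatever the way in which they differ \cite{VS}. These results do not cover copulas, because each new population brings its own unknown margins.

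In this paper we determine how far the sample sizes in \cite{NP} can be lowered. We fix $n$ and a coefficient $\rho_{\bj}$ of order $d=\|\bj\|_1$, and we show that the ranks of one sample are worth exactly
\[
q=\Big\lfloor \frac{n}{d+1}\Big\rfloor
\]
tosses of a coin, in the following sense (Theorem \ref{thm1}). From the ranks one can always produce $q$ tosses whose success probability is affine in $\rho_{\bj}$. Conversely, through a generic positive bounded copula density there passes a path along which $\rho_{\bj}$ varies affinely and the ranks can be simulated from $q$ such tosses.

Two thresholds follow. The coefficient is determined by the law of the ranks if and only if $n\ge d+1$. With independent samples and $K\to\infty$, the hypothesis of at most $r$ distinct copulas can be tested through $\rho_{\bj}$ if and only if $n\ge 2r(d+1)$ (Theorem \ref{thm2}). Below this size, some fixed alternative generates ranks with exactly the same law as a null model. Unknown margins therefore multiply the necessary sample size by $d+1$. The same statements hold for $\int\phi\,dC$ with any continuous, non-additive $\phi$, the order being infinite unless $\phi$ is a polynomial up to an additive function. Thus the truncated sequences of coefficients used in \cite{NP} span all the continuous linear functionals that finite samples of ranks determine.

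The closest earlier work concerns permutons, that is, copulas viewed through the probabilities of rank patterns. Patterns of all sizes together determine the copula \cite{Hoppen,BL}. Moments of order $d$ are linear combinations of probabilities of patterns of size $d+1$ (see \cite{Hoeffding} for Spearman's rho, and \cite{GGKK,BFW}). This is the easy half of Theorem \ref{thm1}. In dimension two, Garbe, Kr\'al', Malekshahian and Penaguiao \cite{GKMP} found which pattern probabilities can be varied independently, following algebraic work of Vargas \cite{Vargas}. We need this structure in every dimension and obtain it from the classical argument of Leray for Hopf algebras (see \cite{MM}). The passage from coins to mixtures uses standard moment methods \cite{Teicher,Lindsay,HK}. To our knowledge, the converse half of Theorem \ref{thm1} and the resulting thresholds are new, apart from the classical fact that Kendall's tau does not determine Spearman's rho.

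Section 2 states the hypotheses. Section 3 treats one sample and Section 4 treats $K$ samples. Section 5 gives an explicit undetectable alternative for Spearman's rho, and Section 6 covers some variants. Appendix A contains the proofs.

\section{Notation and null hypotheses}

Fix the dimension $p\ge2$ and the sample size $n\ge2$. Let $(L_j)_{j\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$. For $\bj=(j_1,\dots,j_p)$ and a copula $C$, write
\[
L_{\bj}(u)=L_{j_1}(u_1)\cdots L_{j_p}(u_p),\qquad \rho_{\bj}(C)=\int L_{\bj}\,dC .
\]
Only the set $\cJ$ of indices with at least two nonzero entries matters, since the other coefficients do not depend on $C$. We denote by $\langle\cdot,\cdot\rangle$ the inner product of $L^2=L^2([0,1]^p)$.

We compare copulas through a functional $\theta(C)=\int\phi\,dC$, under the following assumption.
\begin{description}
\item[(A)] $\phi$ is continuous on $[0,1]^p$ and is not of the form $\phi_1(u_1)+\dots+\phi_p(u_p)$.
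\end{description}
The excluded functions give a constant $\theta$. The \emph{order} of $\theta$ is
\[
d=\sup\{\|\bj\|_1:\ \bj\in\cJ,\ \langle\phi,L_{\bj}\rangle\neq0\}\in\{2,3,\dots,\infty\}.
\]
If $d<\infty$, then $\phi$ is a polynomial of total degree $d$ plus a continuous additive function. In that case $\theta$ is an affine combination of coefficients of order at most $d$. We set $q=\lfloor n/(d+1)\rfloor$, with $q=0$ if $d=\infty$.

For $\bj\in\cJ$ the coefficient $\rho_{\bj}$ has order $\|\bj\|_1$. Spearman's rho, which is $\rho_{1,1}$, has order $2$, and its multivariate version based on $u_1\cdots u_p$ has order $p$. Spearman's footrule and Gini's gamma are based on $|u_1-u_2|$ and $|u_1+u_2-1|-|u_1-u_2|$. Their order is infinite, because the mixed derivatives of these functions are singular measures.

The \emph{pattern} $\pat(x_1,\dots,x_k)$ of $k$ points of $\R^p$ without ties is the set of their $k$ rank vectors. Let $\Sigma_k$ be the finite set of such patterns, and let $P_k^C$ be the law of the pattern of $k$ independent observations with copula $C$. The matrix of ranks is a uniformly random labelling of the pattern, so the two carry the same information.

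Let $\cD$ be the set of copula densities that are bounded and bounded away from zero, equipped with the supremum norm. We identify a density with its copula.

We observe $K$ independent samples of size $n$. The $k$th has copula $C_k$ and its own unknown continuous margins. For a fixed integer $r\ge1$ we test
\[
H_0:\ \text{there are at most $r$ distinct copulas among } C_1,\dots,C_K
\]
against $H_1(\epsilon):\Delta_r\ge\epsilon$, where
\[
\Delta_r^2=\min_{z_1,\dots,z_r\in\R}\ \frac1K\sum_{k=1}^K\min_{1\le s\le r}\big(\theta(C_k)-z_s\big)^2 .
\]
For $r=1$, $H_0$ is the hypothesis $C_1=\dots=C_K$ of \cite{NP}, and $\Delta_1$ is the standard deviation of the values $\theta(C_k)$. The minimax risk is
\[
R_K(\epsilon)=\inf_\psi\Big\{\sup_{H_0}\E\psi+\sup_{H_1(\epsilon)}\E(1-\psi)\Big\}.
\]
The infimum is over all randomized tests, whether or not they are based on ranks. The suprema are over copulas and margins, and an empty supremum is zero. We say that $H_0$ can be \emph{tested consistently through $\theta$} if $R_K(\epsilon)\to0$ as $K\to\infty$ for every $\epsilon>0$.

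\section{One-sample case}

We first describe what a single sample tells about $\theta$.

\begin{theorem}\label{thm1}
Assume that {\bf (A)} holds.
\begin{enumerate}
\item[(i)] If $d<\infty$, there are a constant $M>0$ and a randomized function $S$ of the ranks such that, for every copula $C$,
\[
S\sim\mathrm{Binomial}\Big(q,\ \frac12+\frac{\theta(C)}{2M}\Big).
\]
\item[(ii)] There is an open dense set $\cG\subset\cD$, containing polynomial densities arbitrarily close to $1$, with the following property. For every $c\in\cG$ and $\delta>0$ there are densities $c_t\in\cD$, $0\le t\le1$, a number $b>0$, and distributions $Q_0,\dots,Q_q$ with full support on $\Sigma_n$, such that
\begin{equation}\label{path}
\theta(c_t)=\theta(c)+b(2t-1),\qquad
P_n^{c_t}=\sum_{i=0}^q\binom qi t^i(1-t)^{q-i}\,Q_i .
\end{equation}
Moreover $c_{1/2}=c$, and each $c_t-c$ is a polynomial bounded by $\delta$ in absolute value.
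\end{enumerate}
\end{theorem}

By (\ref{path}), the pattern under $c_t$ can be generated without knowing $t$: toss $q$ coins with success probability $t$, count the successes $i$, and draw from $Q_i$. Only finitely many copula coefficients vary along the path.

When $q=0$ the law of the ranks is constant along the path. When $q\ge1$, part (i) gives an unbiased rank estimator of $\theta$. This proves a finite-sample counterpart of the characterization in \cite[Proposition 1]{NP}.

\begin{corollary}\label{cor1}
Assume that {\bf (A)} holds. The implication
\[
P_n^C=P_n^{C'}\ \Longrightarrow\ \theta(C)=\theta(C')
\]
holds for all copulas $C,C'$ if and only if $n\ge d+1$. In particular, for $\bj\in\cJ$, the law of the ranks determines $\rho_{\bj}$ if and only if $\|\bj\|_1\le n-1$.
\end{corollary}

\begin{remark}
An expansion at the independence copula suggests a different answer. For $p=2$, the linearized pattern probabilities there involve all $(n-1)^2$ coefficients with $1\le j_1,j_2\le n-1$ (see \cite{EZ}). Corollary \ref{cor1} shows that the relevant quantity is $j_1+j_2$ rather than $\max(j_1,j_2)$.
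\end{remark}

\begin{remark}
The set $\cG$ cannot in general be replaced by $\cD$. Let $p=2$ and $4\le n<2d+2$, so that $q\le1$. Then (\ref{path}) gives $P_n^{c_0}+P_n^{c_1}=2P_n^{c}$. The coefficient $\tau^*$ of \cite{BD} is linear in $P_4^C$. It is nonnegative on $\cD$ and vanishes only at the density $1$. For $c=1$ we would get $c_0=c_1=1$, which contradicts $b>0$.
\end{remark}

\section{$K$-sample case}

Suppose first that $n\ge2r(d+1)$, that is, $q\ge2r$. Let $S_k$ be the statistic of Theorem \ref{thm1}(i) for the $k$th sample, and set
\[
\widehat m_i=\frac1K\sum_{k=1}^K\binom{S_k}{i}\Big/\binom qi,\qquad 0\le i\le 2r .
\]
For $z\in[0,1]^r$ define $a_i(z)$ by $\prod_{s=1}^r(x-z_s)^2=\sum_{i=0}^{2r}a_i(z)x^i$. Our test statistic is
\[
V=\min_{z\in[0,1]^r}\ \sum_{i=0}^{2r}a_i(z)\,\widehat m_i .
\]
For $r=1$ it reduces to $\widehat m_2-\widehat m_1^{\,2}$.

\begin{proposition}\label{prop1}
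Assume that {\bf (A)} holds and that $n\ge2r(d+1)$. For $0<\alpha<1$ let
\[
v_\alpha=4^r\sqrt{\log(4r/\alpha)/(2K)} .
\]
The test that rejects when $V>v_\alpha$ has level at most $\alpha$. Its power is at least $1-\alpha$ whenever $(\Delta_r/2M)^{2r}>2v_\alpha$.
\end{proposition}

This test only uses $2r$ disjoint blocks of $d+1$ observations when $n=2r(d+1)$. Our main result shows that no other use of the data can save even one observation.

\begin{theorem}\label{thm2}
Assume that {\bf (A)} holds, and fix $n$ and $r$.
\begin{enumerate}
\item[(i)] If $n<2r(d+1)$, there is $\epsilon_0>0$ such that, for all $K$,
\[
R_K(\epsilon_0)\ge1-(r+1)\exp(-2^{1-4r}K).
\]
\item[(ii)] If $n\ge2r(d+1)$, then as $K\to\infty$,
\[
R_K(\epsilon_K)\to
\begin{cases}
0&\text{if } K^{1/(4r)}\epsilon_K\to\infty,\\
1&\text{if } K^{1/(4r)}\epsilon_K\to0 .
\end{cases}
\]
\end{enumerate}
The lower bounds remain true if both hypotheses are restricted to a neighbourhood in $\cD$ of any given density $c$, with $\epsilon_0$ depending on the neighbourhood. If $r=1$ and $c\in\cG$, the null hypothesis may be restricted further to $C_1=\dots=C_K=c$.
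\end{theorem}

\begin{corollary}\label{cor2}
For $\bj\in\cJ$, the equality $C_1=\dots=C_K$ can be tested consistently through $\rho_{\bj}$ if and only if $n\ge2\|\bj\|_1+2$. For no fixed $n$ can it be tested consistently through a functional of infinite order satisfying {\bf (A)}.
\end{corollary}

The smallest sample sizes are therefore as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Functional & Identification & Equality of copulas & At most $r$ copulas\\
\hline
Spearman's rho & $3$ & $6$ & $6r$\\
Multivariate Spearman's rho & $p+1$ & $2p+2$ & $2r(p+1)$\\
Coefficient of order $d$ & $d+1$ & $2d+2$ & $2r(d+1)$\\
Footrule, Gini's gamma & none & none & none\\
\hline
\end{tabular}
\end{center}

For example, comparing all coefficients up to order $3$ or $4$, as recommended in \cite{NP}, requires $8$ or $10$ observations per population, however many populations are available.

\begin{remark}\label{known}
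If the margins are known, the threshold is $2r$ for every $\phi$ satisfying {\bf (A)}. Each observation then yields one toss, so Proposition \ref{prop1} applies with $q=n$. Conversely, take $\bj\in\cJ$ with $\langle\phi,L_{\bj}\rangle\ne0$ and a small $b>0$. One observation from the density $1+b(2t-1)L_{\bj}$ can be simulated from one toss, so the proof of Theorem \ref{thm2}(i) applies when $n<2r$.
\end{remark}

\section{An undetectable alternative for Spearman's rho}

The path in Theorem \ref{thm1} comes from the implicit function theorem. In the first critical case, $p=2$, $d=2$ and $n=5$, there is also an explicit example.

Let $U$ be uniform on $[0,1]$. Let $A^+$ be the copula of $(U,\frac12-U \bmod 1)$ and $A^-$ the copula of $(U,\frac12+U\bmod 1)$. For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_7)\in\{-1,1\}^8$, let $C_\varepsilon$ be the ordinal sum that places in each square $[i/8,(i+1)/8]^2$ a rescaled copy of $A^+$ if $\varepsilon_i=1$, and of $A^-$ otherwise.

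Write $C^+$ and $C^-$ for the copulas given by the two constant sequences. Write $C^0$ for the copula given by the Prouhet--Thue--Morse sequence \cite{AS}
\[
\varepsilon=(1,-1,-1,1,-1,1,1,-1).
\]

\begin{proposition}\label{prop2}
Spearman's rho equals $127/128$ for $C^+$ and $125/128$ for $C^-$, and
\[
P_5^{C^0}=\tfrac12P_5^{C^+}+\tfrac12P_5^{C^-}.
\]
\end{proposition}

Suppose that each population has copula $C^+$ or $C^-$ according to a fair coin. With five observations per population, the ranks then have exactly the same joint law as when all the copulas equal $C^0$. This holds for every $K$.

\section{Other similar problems}

\paragraph{Unequal sizes.} Let $d<\infty$ and let the samples have sizes $n_k$. If all $n_k\ge2r(d+1)$, Proposition \ref{prop1} applies after discarding observations. If a fixed positive proportion of the $n_k$ are smaller, then $R_K(\epsilon_0)\to1$ for some $\epsilon_0>0$. To see this, apply the proof of Theorem \ref{thm2}(i) with $n=2r(d+1)-1$ to the small samples, and give the other populations the null prior under both hypotheses.

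\paragraph{Paired samples.} The lower bounds also hold when the samples may be paired, since independence is a special case. Proposition \ref{prop1} does require independence.

\paragraph{Discontinuous scores.} All the copulas in Theorem \ref{thm1}(ii) belong to $\cD$, and its proof only uses $\phi\in L^2$. The lower bounds therefore extend to Blomqvist's beta and to the normal scores correlation. In both cases $\phi(u)=g(u_1)g(u_2)$ with a non-polynomial $g$, so the order is infinite.

\section{Conclusion}

With unknown margins, the growing sample sizes assumed in \cite{NP} cannot be replaced by a growing number of populations if all alternatives are to be detected. For a fixed $n$, the coefficients through which equality can be tested are exactly those of order at most $n/2-1$. The obstruction is present at a generic copula of $\cD$.

Our results keep $n$, $p$, $r$ and $\phi$ fixed, and the constant $\epsilon_0$ is not explicit in general. We have not determined the largest heterogeneity that can be hidden below the threshold. For Spearman's rho and $n=5$, Proposition \ref{prop2} shows that a gap of $1/64$ can be hidden from the ranks.

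\begin{thebibliography}{99}
\bibitem{AS} J.-P. Allouche and J. Shallit. The ubiquitous Prouhet--Thue--Morse sequence. In \emph{Sequences and their Applications}, Springer, 1999, 1--16.
\bibitem{BG} L. Baringhaus and R. Gr\"ubel. Pattern-based tests for two-dimensional copulas. \emph{Bernoulli} 31 (2025), 3034--3059.
\bibitem{BD} W. Bergsma and A. Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli} 20 (2014), 1006--1028.
\bibitem{BFW} J. Borga, V. F\'eray and P. Winkler. Permutons. arXiv:2611.12104.
\bibitem{BL} J. Borga and A. Lin. High-dimensional permutons: theory and applications. arXiv:2412.19730.
\bibitem{EZ} C. Even-Zohar. Patterns in random permutations. \emph{Combinatorica} 40 (2020), 775--804.
\bibitem{GKMP} F. Garbe, D. Kr\'al', A. Malekshahian and R. Penaguiao. The dimension of the feasible region of pattern densities. arXiv:2309.10203.
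\bibitem{GGKK} R. Glebov, A. Grzesik, T. Klimo\v{s}ov\'a and D. Kr\'al'. Finitely forcible graphons and permutons. \emph{J. Combin. Theory Ser. B} 110 (2015), 112--135.
\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46 (2018), 2844--2870.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.
\bibitem{Hoppen} C. Hoppen, Y. Kohayakawa, C. G. Moreira, B. R\'ath and R. M. Sampaio. Limits of permutation sequences. \emph{J. Combin. Theory Ser. B} 103 (2013), 93--113.
\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17 (1989), 722--740.
\bibitem{LB} G. Lyu and M. Belalia. Testing the equality of the copulas of two multivariate populations with Bernstein polynomials. arXiv:2303.02510.
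\bibitem{MM} J. W. Milnor and J. C. Moore. On the structure of Hopf algebras. \emph{Ann. of Math.} 81 (1965), 211--264.
\bibitem{MSM} S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32 (1985), 938--949.
\bibitem{NP} Y. I. Ngounou Bakam and D. Pommeret. Smooth test for equality of copulas. \emph{Electron. J. Stat.} 18 (2024). arXiv:2112.05623.
\bibitem{Quessy} J.-F. Quessy. A general framework for testing homogeneity hypotheses about copulas. \emph{Electron. J. Stat.} 10 (2016), 1064--1097.
\bibitem{RS} B. R\'emillard and O. Scaillet. Testing for equality between two copulas. \emph{J. Multivariate Anal.} 100 (2009), 377--386.
\bibitem{Seo} J. Seo. Randomization tests for equality in dependence structure. arXiv:1811.02105.
\bibitem{Teicher} H. Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.
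\bibitem{VS} R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47 (2019), 2704--2733.
\bibitem{Vargas} Y. Vargas. Hopf algebra of permutation pattern functions. In \emph{Proceedings of FPSAC 2014}, DMTCS, 839--850.
\bibitem{ZH} D. Zhan and J. D. Hart. Testing equality of a large number of densities. \emph{Biometrika} 101 (2014), 449--464.
\end{thebibliography}

\appendix
\section{Proofs}

Let $\cW\subset L^2$ be the closed span of the $L_{\bj}$, $\bj\in\cJ$. It consists of the functions whose $p$ one-dimensional margins vanish. Let $W_m$ be the span of the $L_{\bj}$ with $\bj\in\cJ$ and $\|\bj\|_1\le m$. The union of the $W_m$ is dense in $\cW$, and its elements are called \emph{polynomial directions}. We have $\cD\subset1+\cW$, but we shall also use elements of $1+\cW$ that take negative values.

For $f\in L^2$ and $\sigma\in\Sigma_k$ put $\theta(f)=\langle\phi,f\rangle$ and
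\[
T_\sigma(f)=\frac1{k!}\int\mathbf 1\{\pat(x_1,\dots,x_k)=\sigma\}\,f(x_1)\cdots f(x_k)\,dx_1\cdots dx_k .
\]
Thus $P_k^c(\sigma)=k!\,T_\sigma(c)$ for $c\in\cD$. Each $T_\sigma$ is the diagonal of a continuous $k$-linear form on $L^2$. It is therefore smooth, and its restriction to a finite-dimensional affine subspace is an ordinary polynomial. Let $\cA_k$ be the span of the $T_\sigma$, $\sigma\in\Sigma_k$, and let $\cA_0=\R$. All differentials below are restricted to $\cW$.

\subsection*{Two lemmas on pattern probabilities}

The first lemma provides free coordinates for the law of the ranks. For $p=2$ it corresponds to Theorems 2 and 8 of \cite{GKMP}.

\begin{lemma}\label{lem1}
One can choose in each $\cA_k$, $k\ge1$, finitely many elements, called the generators of weight $k$, with the following properties.
\begin{enumerate}
\item[(a)] The only generator of weight one is $g_0(f)=\int f$. Every element of $\cA_k$ is a polynomial in the generators whose monomials all have total weight $k$.
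\item[(b)] For $h\ge2$, let $G_h$ be the vector of all generators with weights in $\{2,\dots,h\}$. The differential of $G_h$ is onto at some point of $1+W_m$, for some $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma\in\Sigma_k$ and $\tau\in\Sigma_{k'}$, symmetrizing the integrand gives
\[
T_\sigma T_\tau=\sum_{\pi\in\Sigma_{k+k'}}N(\pi;\sigma,\tau)\,T_\pi ,
\]
where $N(\pi;\sigma,\tau)$ counts the splittings of $\pi$ into a copy of $\sigma$ and a copy of $\tau$. Hence the span $\cA_k'$ of the products $\cA_i\cA_{k-i}$, $0<i<k$, is a subspace of $\cA_k$. As generators of weight $k$ we take a basis of a complement of $\cA_k'$ in $\cA_k$, choosing $g_0$ for $k=1$. Then (a) follows by induction. We prove (b) in three steps.

\emph{Step 1: the generators are algebraically independent on $L^2$.} This is Leray's argument. Define $f\oplus f'$ as $2^pf(2x)$ on $[0,\frac12]^p$, as $2^pf'(2x-\mathbf 1)$ on $[\frac12,1]^p$, and as zero elsewhere. Then
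\[
T_\pi(f\oplus f')=\sum T_\sigma(f)\,T_\tau(f').
\]
The sum runs over the ways of writing $\pi$ as a pattern $\sigma$ lying below a pattern $\tau$ in all coordinates. Empty patterns are allowed, with $T_\emptyset=1$. So for fixed $f$ and a generator $g_i$ of weight $k_i$,
\[
g_i(f\oplus f')=g_i(f)+\gamma_i(f'),\qquad \gamma_i\in g_i+\cA_1+\dots+\cA_{k_i-1}.
\]

Suppose that $R(g)=0$ for a nonzero polynomial $R$. By homogeneity we may assume that all monomials of $R$ have the same weight, and we take this weight minimal. Let $k$ be the largest weight of a generator occurring in $R$. Expand $0=R\big(g(f)+\gamma(f')\big)$ by Taylor's formula and keep the part that is homogeneous of degree $k$ in $f'$. The terms of order at least two in $\gamma$ contribute an element of $\cA_k'$. Therefore
\[
\sum_{i:\,k_i=k}(\partial_iR)(g(f))\;g_i\ \in\ \cA_k' .
\]
The generators of weight $k$ are linearly independent modulo $\cA_k'$. Hence $(\partial_iR)(g(f))=0$ for all $f$ and all $i$ with $k_i=k$. One of these derivatives is a nonzero polynomial of smaller weight, which is a contradiction.

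\emph{Step 2: the components of $G_h$ are algebraically independent on $1+\cW$.} Suppose that $R(G_h)=0$ on $1+\cW$ with $R\ne0$. Let $f$ be bounded and larger than a positive constant. The probability density $f/g_0(f)$ has a bounded copula density, with the same pattern probabilities. So $R$ vanishes at the point $\big(g_i(f)/g_0(f)^{k_i}\big)_i$.

Clearing denominators gives a nonzero polynomial relation between $g_0(f)$ and $G_h(f)$ for such $f$. For any bounded $f$ this relation holds at $f+s$ for all large $s$. It is polynomial in $s$, so it also holds at $s=0$. By continuity it holds on $L^2$, contrary to Step 1.

\emph{Step 3.} Let $\mathfrak p_m$ be the ideal of polynomials $R$ such that $R(G_h)=0$ on $1+W_m$. It is prime, being the kernel of a homomorphism into a polynomial ring. These ideals decrease with $m$, and their intersection is $\{0\}$ by Step 2 and density. Chains of prime ideals in a polynomial ring in finitely many variables have bounded length, so $\mathfrak p_m=\{0\}$ for large $m$. Finally, algebraically independent real polynomials have a Jacobian matrix of full rank at some point (the Jacobian criterion). This gives (b).
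\end{proof}

The second lemma is where the total order $\|\bj\|_1$ appears. The idea is to differentiate at a point where each observation can interact with a given cell in only one coordinate.

\begin{lemma}\label{lem2}
If $h$ is an integer with $2\le h\le d$, the differential of $(G_h,\theta)$ is onto at some point of $1+\cW$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of a cell.} Pick $\bj\in\cJ$ with $\|\bj\|_1\ge h$ and $\langle\phi,L_{\bj}\rangle\neq0$. By Rodrigues' formula, $L_{\bj}$ is a multiple of $\partial^{\bj}\prod_l\{u_l(1-u_l)\}^{j_l}$. The function $\{u(1-u)\}^j$ belongs to the Sobolev space $H_0^j(0,1)$. Taking tensor products, we see that $L_{\bj}$ is an $L^2$ limit of functions $\partial^{\bj}\chi$, with $\chi$ smooth and compactly supported in $(0,1)^p$.

The distribution $\partial^{\bj}\phi$ is thus nonzero on $(0,1)^p$. Let $x^*$ be a point of its support. A number in $(0,1)$ is a multiple of $1/N$ for at most one prime $N$. So for every large prime $N$, the point $x^*$ is interior to a cell $B=I_1\times\dots\times I_p$ of the regular grid of mesh $1/N$. Write $I_l=[\alpha_l,\beta_l]$, and let
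\[
E=\{x\in[0,1]^p:\ x_l\in I_l\text{ for at least two indices } l\}.
\]

\emph{Step 2: choice of the point.} Let $f^*\in1+W_m$ be a point given by Lemma \ref{lem1}(b), and let $\bar f\in1+\cW$ be its average over each cell of the grid. Let $\lambda_l$ be the $l$th margin of $\bar f\mathbf 1_E$ and let $\lambda=\int_E\bar f$. Let $\omega_l$ be the uniform density on $[0,1]\setminus I_l$. Define
\[
f_N(x)=\bar f(x)\mathbf 1_{E^c}(x)+\sum_{l=1}^p\lambda_l(x_l)\prod_{i\ne l}\omega_i(x_i)-(p-1)\lambda\prod_{i=1}^p\omega_i(x_i).
\]
This function is constant on each cell and vanishes on $E$. Its $l$th margin is
\[
(1-\lambda_l)+\lambda_l+(p-1)\lambda\omega_l-(p-1)\lambda\omega_l=1,
\]
so $f_N\in1+\cW$.

As $N\to\infty$, $\bar f\to f^*$ uniformly and the volume of $E$ tends to zero. Also $\omega_l\le2$, and $|\lambda|$ and $\|\lambda_l\|_2$ are at most $\|\bar f\mathbf 1_E\|_2$. Hence $f_N\to f^*$ in $L^2$. We fix a prime $N$ so large that the differential of $G_h$ is onto at $f_N$.

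\emph{Step 3: the gradients on $B$.} For $\sigma\in\Sigma_k$, the differential of $T_\sigma$ at $f_N$ is $e\mapsto\langle\Gamma_\sigma,e\rangle$, where
\[
\Gamma_\sigma(x)=\frac1{(k-1)!}\int\mathbf 1\{\pat(x,y_2,\dots,y_k)=\sigma\}\,f_N(y_2)\cdots f_N(y_k)\,dy_2\cdots dy_k .
\]
We claim that on $B$ this is a polynomial of total degree at most $k-1$.

Split the integral according to the cells containing $y_2,\dots,y_k$ and to the order of the $k$ points along each axis. On each piece the integrand is constant. It is zero unless every $y_i$ lies outside $E$. In that case, if $k_l$ is the number of $i$ with $y_{i,l}\in I_l$, we have
\[
k_1+\dots+k_p\le k-1 .
\]
The volume of the piece is a product over the axes. For $x\in B$, its $l$th factor is a constant multiple, possibly zero, of $(x_l-\alpha_l)^a(\beta_l-x_l)^{k_l-a}$. Here $a$ is the number of those $k_l$ points that precede $x$ along axis $l$. The claim follows.

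\emph{Step 4: choice of the direction.} Since $x^*$ is in the support of $\partial^{\bj}\phi$, there is a smooth $\chi$, compactly supported in the interior of $B$, such that $e=\partial^{\bj}\chi$ satisfies $\langle\phi,e\rangle\ne0$. We have $e\in\cW$, because $\bj$ has two nonzero entries.

For $\sigma\in\Sigma_k$ with $k\le h$, the degree of $\Gamma_\sigma$ on $B$ is less than $\|\bj\|_1$. Integration by parts gives $\langle\Gamma_\sigma,e\rangle=0$. So at $f_N$ the differential of $G_h$ is onto and vanishes on $e$, while that of $\theta$ does not vanish on $e$. This proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}

\emph{Part (i).} Take $d+1$ observations $X_0,\dots,X_d$ and integers $a_1,\dots,a_p\ge0$ with sum at most $d$. Choose disjoint sets $B_1,\dots,B_p\subset\{1,\dots,d\}$ of sizes $a_1,\dots,a_p$. Conditioning on $X_0$ gives
\[
\E\prod_{l=1}^p\prod_{i\in B_l}\mathbf 1\{X_{i,l}<X_{0,l}\}=\int u_1^{a_1}\cdots u_p^{a_p}\,dC(u).
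\]
By linearity there is a function $Z$ of the ranks of $d+1$ observations such that
\begin{equation}\label{unbiased}
\E Z=\theta(C)\quad\text{for every copula } C .
\end{equation}
Let $M=\max|Z|$. Compute $Z$ on $q$ disjoint blocks of $d+1$ observations. For each block, toss a coin with success probability $\frac12+Z/(2M)$. The number $S$ of successes has the stated law.

\emph{Part (ii).} Let $h=\min(n,d)$.

\emph{Step 1: the set $\cG$.} By Lemmas \ref{lem1} and \ref{lem2} and density, there are polynomial directions $(w_i)$ and $(v_i)$ such that neither of the determinants
\[
J(f)=\det\big(DG_n(f)[w_i]\big)_i,\qquad J'(f)=\det\big(D(G_h,\theta)(f)[v_i]\big)_i
\]
vanishes identically on $1+\cW$. Both are continuous on $L^2$ and polynomial along lines. Restricting to the line through a point where $J\neq0$ and a point where $J'\neq0$ shows that $JJ'$ does not vanish identically. Define
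\[
\cG=\{c\in\cD:\ J(c)J'(c)\ne0\}.
\]
This set is open. Given $c\in\cD$, density provides a polynomial direction $w$ with $JJ'(c+w)\ne0$. The polynomial $s\mapsto JJ'(c+sw)$ is then nonzero, so $c+sw\in\cG$ for all small $s\neq0$. Thus $\cG$ is dense. Taking $c=1$ gives polynomial densities in $\cG$ arbitrarily close to $1$.

\emph{Step 2: a path that is straight in the generators.} Let $c\in\cG$. Since $J'(c)\ne0$, there is a polynomial direction $v$ with $DG_h(c)[v]=0$ and $\langle\phi,v\rangle=1$. Put $y=DG_n(c)[v]$. Its components of weight at most $h$ are zero. Consider the equation
\[
G_n\Big(c+sv+\sum_i\xi_iw_i\Big)-G_n(c)-sy=0 .
\]
At $(s,\xi)=(0,0)$ the left side vanishes, its derivative in $s$ vanishes, and its derivative in $\xi$ is invertible. The implicit function theorem gives a smooth solution $\xi(s)$ near $0$, with $\xi(0)=\xi'(0)=0$. For small $|s|$ the function $f_s=c+sv+\sum_i\xi_i(s)w_i$ belongs to $\cD$, and
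\begin{equation}\label{straight}
g_0(f_s)=1,\qquad G_n(f_s)=G_n(c)+sy,\qquad \frac{d}{ds}\theta(f_s)\Big|_{s=0}=1 .
\end{equation}

\emph{Step 3: counting degrees.} Along this path the generators of weight at most $h$ are constant, and the other generators of weight at most $n$ are affine in $s$. A monomial of weight $k$ contains at most $\lfloor k/(h+1)\rfloor$ generators of weight larger than $h$. By Lemma \ref{lem1}(a), for $k\le n$,
\begin{equation}\label{degree}
s\mapsto P_k^{f_s}\quad\text{is a polynomial of degree at most }\lfloor k/(h+1)\rfloor .
\end{equation}

Suppose that $d<n$, so that $h=d$. Then $P_n^{f_s}$ has degree at most $q$. By (\ref{unbiased}), $\theta(f_s)$ is linear in $P_{d+1}^{f_s}$, which is affine in $s$ by (\ref{degree}). Hence $\theta(f_s)=\theta(c)+s$ by (\ref{straight}).

Suppose instead that $d\ge n$, so that $h=n$ and $q=0$. Then $P_n^{f_s}$ is constant. By (\ref{straight}) we may reparametrize the path near $0$ so that $\theta(f_s)=\theta(c)+s$.

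\emph{Step 4: positivity.} For a small $b>0$ put $c_t=f_{b(2t-1)}$. Then $c_t-c$ is a polynomial bounded by $\delta$, and the first identity in (\ref{path}) holds. In both cases of Step 3, $P_n^{c_t}(\sigma)$ is a polynomial in $t$ of degree at most $q$. Let $Q_0(\sigma),\dots,Q_q(\sigma)$ be its coefficients in the Bernstein basis of degree $q$.

As $b\to0$, this polynomial tends to the constant $P_n^c(\sigma)$, which is positive since $c$ is. Hence every $Q_i(\sigma)$ is positive for small $b$. Finally $\sum_\sigma P_n^{c_t}(\sigma)=1$ for all $t$, so uniqueness of the Bernstein expansion gives $\sum_\sigma Q_i(\sigma)=1$ for each $i$. \qed

\subsection*{Proof of Proposition \ref{prop1}}

Let $\pi_k=\frac12+\theta(C_k)/(2M)\in[0,1]$ and $m_i=K^{-1}\sum_k\pi_k^i$. The statistic $\widehat m_i$ is an average of independent variables in $[0,1]$ and has mean $m_i$. By Hoeffding's inequality, with probability at least $1-\alpha$,
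\[
\max_{1\le i\le2r}|\widehat m_i-m_i|\le 4^{-r}v_\alpha .
\]
Since $\sum_i|a_i(z)|\le4^r$, on this event $|V-V^*|\le v_\alpha$, where
\[
V^*=\min_{z\in[0,1]^r}\frac1K\sum_{k=1}^K\prod_{s=1}^r(\pi_k-z_s)^2 .
\]
Under $H_0$ we have $V^*=0$. In general, each product is at least $\min_s|\pi_k-z_s|^{2r}$, so Jensen's inequality gives $V^*\ge(\Delta_r/2M)^{2r}$. Both assertions follow. \qed

\subsection*{Proof of Theorem \ref{thm2}}

We first reduce arbitrary tests to rank tests. The use of Ramsey's theorem to force invariance under increasing maps is classical; see \cite{MSM}.

\begin{lemma}\label{lem3}
Let $\psi$ be a test, $\mathcal F$ a finite set of copula densities, and $\zeta>0$. There are continuous margins for the $K$ populations and a test $\psi'$ based on the within-sample ranks such that, with these margins, $|\E\psi-\E\psi'|\le2\zeta$ whenever $C_1,\dots,C_K\in\mathcal F$.
\end{lemma}

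\begin{proof}
The data form an array of $m=Knp$ numbers. For an integer array $z$, let $\bar\psi(z)$ be the mean of $\psi$ over the cube $z+[0,1)^m$. Colour each set of $m$ positive integers by the $m!$ values $\lfloor\bar\psi(z)/\zeta\rfloor$, where $z$ runs over the arrangements of the set, indexed by the relative order of their entries.

There are finitely many colours. By Ramsey's theorem there is an infinite set $H$ of integers all of whose $m$-element subsets have the same colour. So on arrays with distinct entries in $H$, $\bar\psi$ is within $\zeta$ of a $[0,1]$-valued function $\psi''$ of the relative order of the entries.

Fix $N$. Take $Kp$ successive runs of $N$ elements of $H$, one for each population and coordinate, in a fixed order. Let the corresponding margin be uniform on the union of the intervals $[z,z+1)$, with $z$ in the run. With these margins, the relative order of all the data is a fixed function of the within-sample ranks. Composing it with $\psi''$ defines $\psi'$.

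Replace each $c\in\mathcal F$ by its average $\bar c$ over the cells of the grid of mesh $1/N$. This changes $\E\psi$ and $\E\psi'$ by at most $Kn\max_{\mathcal F}\|c-\bar c\|_1$ each. After the replacement, the fractional parts of the data are uniform on $[0,1)^m$ and independent of the integer parts. The integer parts are distinct with probability at least $1-Kpn^2/N$, and they then have the same relative order as the data. Therefore, for the original densities,
\[
|\E\psi-\E\psi'|\le\zeta+\frac{Kpn^2}{N}+2Kn\max_{c\in\mathcal F}\|c-\bar c\|_1 .
\]
The last two terms tend to zero as $N\to\infty$.
\end{proof}

The convergence to $0$ in (ii) follows from Proposition \ref{prop1}, applied with an arbitrarily small $\alpha$. We turn to the lower bounds. Choose $c\in\cG$ and a path $(c_t)$ as in Theorem \ref{thm1}(ii). Since $\cG$ is dense and $\delta$ is arbitrary, the path can be placed in any given neighbourhood in $\cD$.

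\emph{Step 1: two priors.} Give the point $x_i=i/r-1$ the mass $2^{1-2r}\binom{2r}{i}$, for $0\le i\le2r$. The odd indices define a probability $\mu_0$ with $r$ atoms. The even indices define a probability $\mu_1$ with $r+1$ atoms. Finite differences of order $2r$ annihilate polynomials of lower degree, so
\begin{equation}\label{moments}
\int x^i\,d\mu_0=\int x^i\,d\mu_1,\qquad 0\le i\le 2r-1 .
\end{equation}
Fix $0<\eta\le1$. Under prior $s\in\{0,1\}$, draw $Y_1,\dots,Y_K$ independently from $\mu_s$, and give the $k$th population the density $c_{(1+\eta Y_k)/2}$. Then $\theta(C_k)=\theta(c)+b\eta Y_k$. Under prior $0$ the hypothesis $H_0$ always holds. If $r=1$, all the densities then equal $c$.

Each atom of $\mu_1$ has mass at least $2^{1-2r}$. By Hoeffding's inequality, under prior $1$ all the atoms have empirical frequency at least $4^{-r}$, except with probability at most
\[
\delta_K=(r+1)\exp(-2^{1-4r}K).
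\]
The $r+1$ corresponding values of $\theta$ are $2b\eta/r$ apart. Given any $r$ centres, one of these values is at distance at least $b\eta/r$ from all of them. So $\Delta_r\ge\epsilon_0\eta$ with probability at least $1-\delta_K$, where $\epsilon_0=2^{-r}b/r$.

\emph{Step 2: comparison of the mixtures.} Under prior $s$ the $K$ patterns are independent, with common law
\[
\bar P_s=\int P_n^{c_{(1+\eta x)/2}}\,d\mu_s(x).
\]
Apply Lemma \ref{lem3} to the $2r+1$ densities involved, average over the priors, and let $\zeta\to0$. With $\mathrm{TV}$ the total variation distance, we obtain
\begin{equation}\label{lecam}
R_K(\epsilon_0\eta)\ge1-\mathrm{TV}\big(\bar P_0^{\otimes K},\bar P_1^{\otimes K}\big)-\delta_K .
\end{equation}
By (\ref{path}), the integrand defining $\bar P_s$ is a polynomial of degree at most $q$ in $\eta x$.

If $n<2r(d+1)$, then $q\le2r-1$, and (\ref{moments}) gives $\bar P_0=\bar P_1$. Taking $\eta=1$ in (\ref{lecam}) proves (i).

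If $n\ge2r(d+1)$, then (\ref{moments}) gives $|\bar P_1(\sigma)-\bar P_0(\sigma)|=O(\eta^{2r})$ for each $\sigma$. Moreover $\bar P_0(\sigma)\ge\min_iQ_i(\sigma)>0$. Hence $\chi^2(\bar P_1,\bar P_0)\le A\eta^{4r}$ for a constant $A$, and
\[
\mathrm{TV}\big(\bar P_0^{\otimes K},\bar P_1^{\otimes K}\big)^2\le(1+A\eta^{4r})^K-1 .
\]
Take $\eta=\epsilon_K/\epsilon_0$. If $K^{1/(4r)}\epsilon_K\to0$, the right side tends to zero, and (\ref{lecam}) completes the proof of (ii). \qed

\subsection*{Proof of Proposition \ref{prop2}}

Two points drawn from $A^+$ are concordant exactly when their first coordinates lie in different halves of $[0,1]$. For $A^-$ they are concordant exactly when these lie in the same half. Both events have probability $1/2$, so $P_2^{A^+}=P_2^{A^-}$.

The mean of $(U_1-U_2)^2$ is $1/12$ under $A^+$ and $1/4$ under $A^-$. It is divided by $64$ under $C^+$ and $C^-$. Since Spearman's rho equals $1-6\,\E(U_1-U_2)^2$, the stated values follow.

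Now draw five points from $C_\varepsilon$ and condition on the number of points in each square. The pattern is a concatenation of independent patterns, one for each square. For a square with at most two points, the law of the pattern does not depend on $\varepsilon$. At most one square has three or more points. Hence, for $\sigma\in\Sigma_5$,
\[
P_5^{C_\varepsilon}(\sigma)=a_\sigma+\sum_{i=0}^7\varepsilon_i\,b_\sigma(i),
\]
where $a_\sigma$ and $b_\sigma(i)$ do not depend on $\varepsilon$.

The coefficient $b_\sigma(i)$ comes from samples with $k'$ points in the $i$ earlier squares, $k''$ points in the $7-i$ later squares and the others in square $i$, where $k'+k''\le2$. It is a sum of terms, each the product of a constant free of $i$ and two probabilities. The first is the probability that $k'$ given points fall in the earlier squares and form a given pattern. It equals
\[
1\quad(k'=0),\qquad \frac i8\quad(k'=1),\qquad \frac{i}{128}\ \text{ or }\ \frac{i^2}{64}-\frac{i}{128}\quad(k'=2).
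\]
The second has the same form, with $k''$ and $7-i$ in place of $k'$ and $i$. So $b_\sigma(i)$ is a polynomial in $i$ of degree at most two.

The Prouhet--Thue--Morse sequence satisfies $\sum_i\varepsilon_i=\sum_i i\,\varepsilon_i=\sum_i i^2\varepsilon_i=0$. Therefore $P_5^{C^0}(\sigma)=a_\sigma$, which is also the average of $P_5^{C^+}(\sigma)$ and $P_5^{C^-}(\sigma)$. \qed

\end{document}
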